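# Asymptotically Stealthy Attacks on Stochastic Cyber-Physical Systems: A Counterexample and a Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the characterization of asymptotically stealthy attacks given by Marelli, Sui, Fu and Lu. It concerns a system whose output is asymptotically mean stationary (AMS), ergodic and absolutely continuous. It states that an attack is asymptotically stealthy exactly when the empirical distribution functions of all blocks of the received signal converge to their nominal values with probability one. We show that the sufficiency part is false: for every such output, rounding the measurements with increasing precision gives a counterexample. We then prove a corrected statement. If the output is AMS and ergodic, an attack is asymptotically stealthy if and only if the above convergence holds *and the received signal is AMS*. The proof rests on one counting inequality, and needs no absolute continuity, no weak convergence and no quoted ergodic theorem. For the same outputs and arbitrary attacks, we also characterize convergence in probability of the empirical distribution functions.

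## I. Introduction

The measurements of a cyber-physical system travel over a communication link, where an adversary may alter them. A basic question is which alterations can be noticed by a receiver that knows the system but has no model of the adversary.

Pasqualetti *et al.* [1] addressed this question for noiseless linear systems. For noisy systems, Mo and Sinopoli [2] studied the damage caused by attacks that evade a failure detector. Bai *et al.* [3] defined stealthiness without reference to a particular detector. Marelli *et al.* [4] extended that approach to non-stationary systems, calling an attack asymptotically stealthy when its time-averaged effect on the probability of each event tends to zero. Their main result [4, Th. 1] assumes an asymptotically mean stationary (AMS), ergodic and absolutely continuous output. It asserts that asymptotic stealthiness is equivalent to convergence, with probability one (w.p.1), of the empirical cumulative distribution functions (CDFs) of the received signal to the nominal ones.

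Our aim is a simpler proof of that result. However, **the result is false as stated, so it cannot be proved at its stated strength.** Let the output $y_t$ be independent and identically distributed (i.i.d.) standard Gaussian, and let the attacker send
$$z_t=\lfloor t y_t\rfloor/t .$$
Since $z_t-y_t\to0$, the empirical CDFs have the nominal limits. But every $z_t$ is rational, which has probability zero in the absence of an attack. Hence the attack is not asymptotically stealthy. We know of no earlier correction of [4, Th. 1].

For an AMS and ergodic output, we prove the necessity part in full, for arbitrary attacks. We prove the sufficiency part when the received signal is AMS. This restriction cannot be relaxed, because every asymptotically stealthy signal is AMS. Neither part uses absolute continuity.

The tools are classical. The closest earlier theory is that of Gray and Kieffer [5], from whose ergodic theorem for AMS processes the corrected criterion can also be deduced. Our counting argument is that of Kamae [6] and Katznelson and Weiss [7], which Gray [8] applies to AMS processes. The difference between convergence of averaged distributions and convergence along trajectories is also familiar from the study of natural and observable measures [9], [10]. Our contribution is the counterexamples, the corrected statements and their direct derivation.

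Sections II–IV give the notation, the attack model and the claim made in [4]. Section V-A contains the corrected theorem and its entire proof. Section V-B describes what the CDF condition gives when nothing is assumed about the attack. Section VI presents the counterexamples, and Section VII concludes.

## II. Preliminaries

**Notation 1.** Let $\mathbb N=\{1,2,\dots\}$. We write $\mathbb S=(\mathbb R^D)^{\mathbb N}$ for the space of sequences, $\mathcal S$ for its product Borel $\sigma$-algebra, and $q$ for the shift $(qx)_t=x_{t+1}$. The relation $\preceq$ is entrywise inequality, $\mathbf 1$ is a vector of ones, and $1_S$ is the indicator of $S$. Probability and expectation are denoted by $p$ and $\mathcal E$.

**Notation 2.** For $S\in\mathcal S$, $x\in\mathbb S$ and $T\in\mathbb N$, the frequency of visits to $S$ is
$$A_T(S,x)=\frac1T\sum_{t=0}^{T-1}1_S(q^tx).$$
One shift of $x$ changes the sum by at most one. Hence
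$$|A_T(S,q^nx)-A_T(S,x)|\le n/T. \tag{1}$$

**Definition 1.** A random process $x$ with paths in $\mathbb S$ is *AMS* if
$$\bar p(x\in S)=\lim_{T\to\infty}\mathcal E\{A_T(S,x)\} \tag{2}$$
exists for every $S\in\mathcal S$. The limit is called its *stationary distribution*. A set $S\in\mathcal S$ is *invariant* if $q^{-1}S=S$. The process is *ergodic* if $p(x\in S)\in\{0,1\}$ for every invariant $S$.

As in [4], [5], we use that (2) defines a probability measure. This is Nikodym's theorem: if probability measures converge on every set of a $\sigma$-algebra, their limit is a probability measure. For invariant $S$ we have $A_T(S,\cdot)=1_S$, so every AMS process satisfies
$$\bar p(x\in S)=p(x\in S)\quad\text{for all invariant }S. \tag{3}$$

## III. Problem description

The model is that of [4]. A system
$$x_{t+1}=f_t(x_t,w_t),\qquad y_t=g_t(x_t,v_t),$$
driven by noises $w$ and $v$, produces the output $y_t\in\mathbb R^D$. The receiver obtains
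$$z_t=h_t(y_1,\dots,y_t), \tag{4}$$
where the measurable maps $h_t$ are chosen freely by the attacker.

Throughout, $y$ is AMS and ergodic, and $\mu(S)=\bar p(y\in S)$ denotes the nominal stationary distribution.

In [4], the distribution of $y$ is also assumed absolutely continuous. We take this to mean that finite blocks of $y$ have densities. Under any reading it covers i.i.d. Gaussian sequences, to which the theorem is applied in the proof of [4, Cor. 1].

## IV. Asymptotic detectability

**Definition 2** ([4, Def. 3]). The process $z$ is *asymptotically stealthy* if, for every $S\in\mathcal S$,
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}\big[p(q^tz\in S)-p(q^ty\in S)\big]=0. \tag{5}$$
If (5) fails for some $S$, then $z$ is *asymptotically detectable*.

Define the probability measures $\nu_T(S)=\mathcal E\{A_T(S,z)\}$. By (1), for each fixed $S$, condition (5) is equivalent to
$$\lim_{T\to\infty}\nu_T(S)=\mu(S). \tag{6}$$
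Thus *$z$ is asymptotically stealthy precisely when it is AMS with stationary distribution $\mu$.*

For $L\in\mathbb N$ and $\rho\in\mathbb R^{LD}$, let
$$R^L_\rho=\big\{x\in\mathbb S:[x_1^\top,\dots,x_L^\top]^\top\preceq\rho\big\}.$$
The empirical and nominal CDFs of blocks of length $L$ are
$$F_T^{(L)}(\rho)=A_T(R^L_\rho,z),\qquad F_\star^{(L)}(\rho)=\mu(R^L_\rho).$$
The test proposed in [4] is that, for each $L\in\mathbb N$ and $\rho\in\mathbb R^{LD}$,
$$\lim_{T\to\infty}F_T^{(L)}(\rho)=F_\star^{(L)}(\rho)\quad\text{w.p.1}. \tag{7}$$

**Claim 1** ([4, Th. 1], disproved in Section VI-A). *For an AMS, ergodic and absolutely continuous output, asymptotic stealthiness of $z$ is equivalent to (7).*

## V. A necessary and sufficient condition for asymptotic stealthiness

### A. The general case

**Theorem 1.** *Let $y$ be AMS and ergodic. Then $z$ is asymptotically stealthy if and only if $z$ is AMS and (7) holds for all $L\in\mathbb N$ and $\rho\in\mathbb R^{LD}$.*

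The proof needs one lemma. It is a case of the AMS ergodic theorem [5], and we prove it directly with the covering argument of [6], [7].

**Lemma 1.** *Let $y$ be AMS and ergodic, and let $z$ be asymptotically stealthy. Then, for each $S\in\mathcal S$, $A_T(S,z)\to\mu(S)$ w.p.1.*

*Proof:* It suffices to show that $\limsup_T A_T(S,z)\le\mu(S)$ w.p.1, since the same bound for $\mathbb S\setminus S$ controls the lower limit. We may assume $\mu(S)<1$. Fix $a$ with $\mu(S)<a<1$, and put
$$B_N=\{x:A_n(S,x)\le a\text{ for all }n\le N\},\qquad U=\{x:\limsup_n A_n(S,x)\le a\}.$$

Step 1) Given $x\in\mathbb S$, cut $\{0,1,2,\dots\}$ from left to right into intervals. The interval starting at $t$ has length one if $q^tx\in B_N$. Otherwise, its length is the least $n\le N$ with $A_n(S,q^tx)>a$. In both cases, the sum of $1_S(q^sx)+1_{B_N}(q^sx)$ over the points $s$ of the interval is at least $a$ times its length. The intervals contained in $\{0,\dots,T-1\}$ have total length at least $T-N$. Hence
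$$A_T(S,x)+A_T(B_N,x)\ge a\,(1-N/T). \tag{8}$$

Step 2) Put $x=y$ in (8), take expectations and let $T\to\infty$. This gives $\mu(B_N)\ge a-\mu(S)$. The sets $B_N$ decrease to a subset of $U$, so $\mu(U)\ge a-\mu(S)>0$. By (1), $U$ is invariant. Since $y$ and $z$ both have stationary distribution $\mu$, (3) gives
$$p(z\in U)=\mu(U)=p(y\in U).$$
This number is positive and $y$ is ergodic, so it equals one. Letting $a\downarrow\mu(S)$ along a sequence completes the proof. ∎

*Proof of Theorem 1:*

*Only if part:* The process $z$ is AMS by (6). Condition (7) is Lemma 1 with $S=R^L_\rho$.

*If part:* By (2), (7) and bounded convergence,
$$\bar p(z\in R^L_\rho)=\lim_{T\to\infty}\mathcal E\{F_T^{(L)}(\rho)\}=\mu(R^L_\rho)\quad\text{for all }L,\rho .$$
Two probability measures on $\mathcal S$ with the same finite-dimensional CDFs are equal. So $z$ has stationary distribution $\mu$, which is (6). ∎

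**Remark 1.** The argument in [4] goes through a metric on $\mathbb S$, a lemma on boundaries, a weak convergence criterion, the portmanteau theorem, a quoted lemma on ergodicity and the quoted AMS ergodic theorem. Here (8) replaces the last two items, and the others are not needed. The bounded convergence step is the one in the proof of [4, Lemma 2].

**Remark 2.** The AMS requirement is automatic for time-invariant attacks with finite memory. Suppose that $z_t=h(y_{t-M},\dots,y_t)$ for $t>M$, and define $\phi:\mathbb S\to\mathbb S$ by $\phi(x)_s=h(x_s,\dots,x_{s+M})$. Then $p(q^{t+M}z\in S)=p(q^ty\in\phi^{-1}S)$, so $z$ is AMS because $y$ is. For these attacks, Claim 1 holds as stated.

### B. The case of events defined by thresholds

We can dispense with the AMS requirement on $z$ by asking for (5) on fewer events. The matching test is then convergence in probability. This subsection is not needed for Theorem 1.

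**Theorem 2.** *Let $y$ be AMS and ergodic, and let $z$ be any attack. The following are equivalent:*

*(a) Condition (5) holds for every set $S=R^L_\rho$.*

*(b) For all $L$ and $\rho$, $F_T^{(L)}(\rho)\to F_\star^{(L)}(\rho)$ in probability.*

*If they hold, and in particular if (7) holds, then (5) holds for every $S\in\mathcal S$ whose boundary in the product topology is $\mu$-null.*

*Proof:* Bounded convergence shows that (b) implies (a). We assume (a) and proceed in three steps.

Step 1) Let $\mathcal F$ be the algebra generated by the sets $\{x:[x_t]_i\le r\}$, where $[x_t]_i$ is the $i$-th entry of $x_t$ and $r\in\mathbb R$. Let $H$ be a finite intersection of these sets, involving only the first $L$ samples, and let $K=R^L_{M\mathbf 1}$. By (a), (6) holds for $K$ and for $H\cap K$. Since $H\setminus K\subseteq\mathbb S\setminus K$,
$$\limsup_{T\to\infty}|\nu_T(H)-\mu(H)|\le1-\mu(K).$$
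Letting $M\to\infty$ gives (6) for $H$. The indicator of any set in $\mathcal F$ is a linear combination of the constant $1$ and indicators of such intersections. Hence (6) holds on $\mathcal F$.

Step 2) We use the standard device of averaging twice. Fix $R=R^L_\rho$ and let $e_N(x)=|A_N(R,x)-\mu(R)|$. By (1), the quantity
$$\frac1T\sum_{t=0}^{T-1}A_N(R,q^tx)=\frac1N\sum_{n=0}^{N-1}A_T(R,q^nx)$$
is within $N/T$ of $A_T(R,x)$. The triangle inequality therefore gives
$$\mathcal E\{e_T(z)\}\le\int e_N\,d\nu_T+\frac NT .$$
The function $e_N$ is a finite linear combination of indicators of sets in $\mathcal F$. So Step 1 yields
$$\limsup_{T\to\infty}\mathcal E\{e_T(z)\}\le\int e_N\,d\mu\quad\text{for every }N. \tag{9}$$
The set $\{x:e_N(x)\to0\}$ is invariant. It contains $y$ w.p.1, by Lemma 1 with $z=y$, so it has $\mu$-measure one by (3). By bounded convergence, the right side of (9) tends to zero as $N\to\infty$. This proves (b).

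Step 3) The last assertion follows from the usual argument for weak convergence [11, Sec. 2]. Every open set $G$ is a countable union of boxes that restrict finitely many coordinates to intervals $(r,s]$ with rational endpoints. It is thus an increasing union of sets in $\mathcal F$, and Step 1 gives $\liminf_T\nu_T(G)\ge\mu(G)$. If $\mu(\partial S)=0$, applying this to the interiors of $S$ and of $\mathbb S\setminus S$ gives (6). ∎

## VI. Attack examples showing that the corrections are needed

The first example disproves Claim 1. The other two exclude natural attempts to repair it. Condition (7) is always understood to hold for all $L$ and $\rho$.

### A. Rounding the measurements

**Proposition 1.** *Let $y$ be AMS and ergodic, and suppose that each $y_t$ has a density. Let $z_t=\lfloor ty_t\rfloor/t$, with the floor taken entrywise. Then (7) holds, but $z$ is asymptotically detectable.*

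*Proof:* The attack has the form (4). Let $S=\{x:x_1\in\mathbb Q^D\}$. For every $t$, we have $p(q^tz\in S)=1$ and $p(q^ty\in S)=0$. So the limit in (5) equals one.

To check (7), note that $z_t\preceq y_t\preceq z_t+\mathbf 1/t$. Hence, for every $k\in\mathbb N$, treating the first $k$ blocks separately,
$$A_T(R^L_\rho,y)\le F_T^{(L)}(\rho)\le A_T(R^L_{\rho+\mathbf 1/k},y)+\frac kT .$$
Apply Lemma 1 to the unattacked signal $y$. W.p.1, all limit points of $F_T^{(L)}(\rho)$ lie between $\mu(R^L_\rho)$ and $\mu(R^L_{\rho+\mathbf 1/k})$, for every $k$. The sets $R^L_{\rho+\mathbf 1/k}$ decrease to $R^L_\rho$, so (7) follows. ∎

**Remark 3.** The error in [4] lies in its Lemma 1, which asserts that $\mu(\partial S)=0$ for every $S\in\mathcal S$. The set $S$ above and its complement are both dense, so $\partial S=\mathbb S$. Step 2 of that lemma's proof bounds the measure of the boundary of a countable union by the sum of the measures of the boundaries, and this bound is not valid.

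The example also contradicts [4, Cor. 1], which states the test for linear Gaussian systems in terms of the normalized Kalman prediction error. Take $x_{t+1}=w_t$ and $y_t=x_t+v_t$, with independent $\mathcal N(0,1/2)$ noises. Then $y$ is i.i.d. $\mathcal N(0,1)$, the predictor is zero, and the normalized prediction error is $z$ itself.

### B. Injecting a sparse bias

One might try to save Claim 1 by requiring $z$ to be ergodic and absolutely continuous, or by testing all events that involve finitely many samples. These changes do not suffice, even together.

Let $y$ be i.i.d. $\mathcal N(0,1)$. Put $z_t=y_t+t$ if $t$ is a perfect square, and $z_t=y_t$ otherwise. The samples of $z$ are independent and Gaussian. So its finite blocks have densities, and it is ergodic by Kolmogorov's zero-one law. If $S$ depends only on the first $L$ samples, then
$$|A_T(S,z)-A_T(S,y)|\le L\sqrt{T+L}\,/\,T.$$
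By Lemma 1 applied to $y$, $A_T(S,z)\to\mu(S)$ w.p.1. In particular, (7) holds.

Now consider the invariant set $S_0=\{x:x_t/t\to0\}$. Since $\mathcal E\{\sum_t y_t^2/t^2\}<\infty$, we have $y\in S_0$ w.p.1. Then $z_t/t\to1$ along the squares, so $z\notin S_0$ w.p.1. Hence (5) fails for $S_0$.

### C. Attacking in random bursts

One might instead keep (7), and require (5) only for events that involve finitely many samples, or only for events with $\mu$-null boundary. Then the necessity part fails.

Let $y$ be i.i.d. $\mathcal N(0,1)$. For $k\in\mathbb N$, choose $c_k$ so that $E_k=\{y_{2^k}>c_k\}$ has probability $1/(k+1)$. When $E_k$ occurs, put $z_t=|y_t|$ for $2^k<t\le2^{k+1}$. At all other times put $z_t=y_t$. This attack has the form (4), and $p(z_t\ne y_t)\to0$. So (5) holds for every event that involves finitely many samples. By Theorem 2, it also holds for every event with $\mu$-null boundary.

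The events $E_k$ are independent and $\sum_kp(E_k)=\infty$. By the second Borel–Cantelli lemma, infinitely many of them occur w.p.1. On $E_k$, the samples $z_t$ with $2^k<t\le2^{k+1}$ are positive w.p.1, so
$$F^{(1)}_{2^{k+1}}(0)=\tfrac12F^{(1)}_{2^k}(0).$$
This is incompatible with $F_T^{(1)}(0)\to F_\star^{(1)}(0)=1/2$. Thus (7) fails, and convergence in probability cannot be replaced by convergence w.p.1 in Theorem 2.

## VII. Conclusion

The criterion of [4] for asymptotic stealthiness is necessary but not sufficient. For an AMS and ergodic output, it becomes an equivalence once we add the condition that the received signal is AMS, which is itself necessary. The corrected theorem follows from a counting inequality and bounded convergence, without absolute continuity. For such an output and an arbitrary attack, the original test still guarantees stealthiness on threshold events and on events whose boundary has nominal stationary probability zero.
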